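# Near-Optimal Topic Model Perplexity on Any Corpus of Long Documents: An Improper, Locally Private Framework

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated topic models are judged by their perplexity on real text, which no topic model generated. We ask whether an untrusted data collector can provably approach the best perplexity attainable with $K$ topics, without any assumption on the text. We propose FedRes, a polynomial-time, sequentially interactive protocol. Each user sends one bit, which is $\epsilon$-locally differentially private for the user's whole document. For $M$-word documents over $V$ words and $\epsilon\le1$, $\tilde O(V^3/\epsilon^2)$ users suffice to bring the expected log-perplexity within $O(\sqrt{K/M})$ of the best $K$-topic model, for all $K$ simultaneously. This holds online on any corpus, and on held-out documents from any distribution. The learner is improper: it outputs a language model and not a list of topics. We prove that the document length must grow linearly with $K$, and that a guarantee covering all $K$ and $M$ needs $\Omega(V^3/\epsilon^2)$ users in this model. For i.i.d. documents whose word frequencies have a Zipf tail with a fixed exponent above one, the number of users is polylogarithmic in $V$, at any fixed extra loss.

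## 1 Introduction

Topic models such as Latent Dirichlet Allocation (LDA) (Blei, Ng, and Jordan 2003) are often trained on text that its writers wish to keep private. Wang, Tong, and Shi (2020) proposed FedLDA, which trains LDA under local differential privacy (LDP). The collector broadcasts its current model, and users return perturbed corrections to it. In experiments, little perplexity is lost. The accuracy analysis, however, concerns a single round of perturbation and does not bound the perplexity of the final model.

This leaves the main question open. *Can a locally private protocol approach the perplexity of the best topic model on whatever corpus the users hold?* The question is difficult even without privacy. Maximum likelihood estimation of topics is NP-hard (Arora, Ge, and Moitra 2012), and provable topic modeling algorithms assume that a topic model generated the corpus. Standard convex relaxations avoid that assumption, but they require a Lipschitz loss, whereas perplexity is sensitive to very small probabilities.

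In this paper, we answer the question positively for documents that are long compared with the number of topics, provided the output may be a general language model. Our framework, FedRes, rests on a *spectral certificate*: a language model whose scaled prediction residuals have a second-moment matrix of small norm is nearly as good as every topic model. The collector can enforce this condition without searching for topics. Our contributions are as follows, with $\epsilon\le 1$.

- We give a polynomial-time protocol with one $\epsilon$-LDP bit per document. With $\tilde O(V^3/\epsilon^2)$ users, its expected online or held-out log-perplexity exceeds the $K$-topic optimum by $O(\sqrt{K/M})$, for every $K$ (Theorems 1 and 2). We know of no earlier polynomial-time algorithm, private or not, with such a guarantee for documents of length $O(K)$.
- We show that $\tilde O(V)$ documents suffice without privacy. With privacy, i.i.d. documents and a fixed Zipf exponent above one, the number of users is polylogarithmic in $V$ for any fixed extra loss (Corollaries 1 and 2).
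- We prove that length $\Omega(K)$ is necessary for a small excess. We also prove that, for a small constant excess and $M=\Theta(V)$ with $M\le V/2$, our number of users is optimal up to logarithms among sequentially interactive protocols (Theorems 3 and 4).

We next fix the setting and describe FedRes and its guarantees. Lower bounds and related work follow. All proofs are in the supplementary material at the end.

## 2 Preliminaries

### Topic Models and Perplexity

The vocabulary is $[V]$ with $V\ge2$. User $i\in[N]$ holds a document $d_i\in[V]^M$. A *language model* $Q$ is a distribution on $[V]^M$, specified by its next-word probabilities. Its log-perplexity on $d=(w_1,\dots,w_M)$ is
$$\ell(Q,d)=-\tfrac1M\ln Q(d).$$

A $K$-topic model $\phi$ consists of distributions $\phi_1,\dots,\phi_K$ on $[V]$. We let it fit a probability vector $\theta$ of topic proportions to each document in hindsight:
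$$\ell(\phi,d)=\min_{\theta}\,-\frac1M\sum_{j=1}^M\ln\sum_{k=1}^K\theta_k\phi_k(w_j).$$
For a corpus, and for a distribution $\mathcal D$ on documents, define
$$\mathrm{OPT}_K=\min_\phi\frac1N\sum_i\ell(\phi,d_i),\qquad \mathrm{OPT}_K(\mathcal D)=\min_\phi\mathbb E_{d\sim\mathcal D}\,\ell(\phi,d).$$

Thus $\exp(\mathrm{OPT}_K)$ is the global minimum of the perplexity formula used to evaluate FedLDA. Averaging the likelihood over a prior on $\theta$ cannot beat maximizing it. Hence competing with $\mathrm{OPT}_K$ also means competing with LDA under any hyperparameters, and with the same topics under any other prior.

### Local Differential Privacy (LDP)

**Definition 1 (Document-level $\epsilon$-LDP).** *A randomizer $\mathcal A$ is $\epsilon$-LDP if $\Pr[\mathcal A(d)\in E]\le e^\epsilon\Pr[\mathcal A(d')\in E]$ for all documents $d,d'$ and all events $E$.*

A protocol is *sequentially interactive* if each user speaks once, through an $\epsilon$-LDP randomizer that may depend on earlier messages and on the collector's randomness. Table 1 lists our parameters, none of which depends on $K$. The notation $\tilde O$ hides powers of $\log(VM)$.

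Table 1: Parameters of FedRes.

| Symbol | Value | Role |
|---|---|---|
| $L$ | $\lceil\log_2(VM)\rceil$ | Finest probability level |
| $P$ | $2L+1$ | Period of the level shift |
| $D$ | $VP$ | Dimension of a residual |
| $B$ | $64VM$ | Bound on its squared norm |
| $c$ | $\tanh(\epsilon/2)$ | Largest bias of a user's bit |
| $N_0$ | $D^3\ln D/c^2$ | Scale of the number of users |

## 3 FedRes Overview

The collector maintains a positive semidefinite $D\times D$ matrix $G$. It serves as a prior on how prediction errors within a document are correlated. Training alternates between two steps.

- *Local Forecasting.* User $i$ receives $G_i$ and predicts the words of $d_i$ one at a time. This procedure defines a language model $Q_i$. The user adds up the prediction errors in a residual vector $r_i$, which stays on the device (Algorithm 1).
- *Global Integration.* The user sends one randomized bit about $r_i$ (Algorithm 2). The collector increases the weight of $G$ in directions where residuals have been large (Algorithm 3).

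Local forecasting keeps residuals small in the directions weighted by $G$, and global integration finds the directions that need weight. Together they produce the spectral certificate.

## 4 Design of the Residual Vector

### Level Representation

An error in a predicted probability matters in relation to the size of that probability. We therefore index residuals by both a word and a dyadic level.

Index $\mathbb R^D$ by $(w,l)\in[V]\times\mathbb Z_P$, with standard basis $e_{w,l}$. Let $S$ be the shift $(Sx)(w,l)=x(w,l-1)$. Let $Z=\{2^{-L},2\cdot2^{-L},\dots,1\}$. For $z\in Z$, put
$$l(z)=\lfloor\log_2(1/z)\rfloor\in\{0,\dots,L\},\qquad \psi(w,z)=\frac{2^{-l(z)/2}}{z}\,e_{w,l(z)}.$$
Note that $z\le2^{-l(z)}<2z$.

A *forecast* $\pi$ assigns to each word $w$ a distribution $\pi_w$ on $Z$, subject to $\sum_w\mathbb E_{\pi_w}z\le1+1/M$. It predicts the next word with probabilities $q_\pi(w)\propto\mathbb E_{\pi_w}z$. If the word turns out to be $w$, the error is
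$$\Delta_\pi(w)=\mathbb E_{\pi_w}\psi(w,z)-\sum_{w'}\mathbb E_{\pi_{w'}}[z\,\psi(w',z)].$$
The *residual* $r$ of a document is the sum of its $M$ errors. We use its second moment summed over all shifts:
$$A(r)=\sum_{m\in\mathbb Z_P}S^{-m}rr^\top S^m .$$

### A Spectral Certificate

**Lemma 1.** *For every $K$-topic model $\phi$ there are vectors $u_1,\dots,u_K\in\mathbb R^D$ with $\|u_k\|^2\le8$ that have the following property. If a language model $Q$ predicts by forecasts and has residual $r$ on a document $d$, then*
$$\ell(Q,d)-\ell(\phi,d)\le\frac1M+\frac1M\Big(\sum_{k=1}^Ku_k^\top A(r)u_k\Big)^{1/2}.$$

The vectors depend on neither the document nor its topic proportions. So if the corpus average of $A(r)$ has operator norm $O(M)$, then $Q$ is within $O(\sqrt{K/M})$ of every $K$-topic model, for every $K$. The shifts let a single vector represent a topic at all scales of $\theta_k$, which is why no logarithmic factor appears.

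### Local Forecasting

Call $G$ *admissible* if it is positive semidefinite, commutes with $S$ and has trace $P$. Its diagonal entry at $(w,l)$ is then a number $\sigma_w$ independent of $l$, and $\sum_w\sigma_w=1$.

> **Algorithm 1: Local forecasting**
>
> **input:** admissible $G$, document $(w_1,\dots,w_M)$
>
> 1. Set $r=0$.
> 2. For $j=1,\dots,M$:
>    - Choose a forecast $\pi$ minimizing $\max_wU(w,\pi)$, where $U(w,\pi)=2r^\top G\Delta_\pi(w)+4\sigma_w\mathbb E_{\pi_w}[1/z]$.
>    - Predict with $q_\pi$, read $w_j$, and set $r\leftarrow r+\Delta_\pi(w_j)$.
> 3. Return $r$.

The minimization is a linear program with $O(V^2M)$ variables, solved by a fixed deterministic method. Each prediction uses only earlier words, so the algorithm defines a language model.

**Lemma 2.** *For every admissible $G$ and every document, Algorithm 1 returns $r$ with $r^\top Gr\le32M$. It suffices to solve each linear program to additive error $4$.*

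## 5 Perturbing Mechanism

### Limitation of Prior Mechanisms

The mechanism of FedLDA perturbs individual word–topic updates. This has two drawbacks for our purpose.

- *Composition.* The privacy loss of a document grows with the number of reported words and with the number of iterations.
- *Local optima.* Even with exact updates, the sampler has no guarantee of reaching near-optimal perplexity in polynomial time.

### One-Bit Residual Response

FedRes needs only an unbiased estimate of $rr^\top$, and one bit provides it.

> **Algorithm 2: Residual response**
>
> **input:** residual $r$, unit vectors $g,g'\in\mathbb R^D$
>
> Return a random $y\in\{-1,1\}$ with mean $c\,\min\{1,\|r\|^2/B\}\operatorname{sgn}(g^\top r)\operatorname{sgn}(g'^\top r)$.

Let $\kappa=\mathbb E|g_1|$ for a uniformly random unit vector $g\in\mathbb R^D$. Set $s=128MD^{3/2}/c$ and $\eta=s^{-1}\sqrt{(\ln D)/N}$.

> **Algorithm 3: Global integration**
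>
> 1. Set $Y_1=0$.
> 2. For $i=1,\dots,N$:
>    - Set $W_i=e^{\eta Y_i}/\operatorname{tr}e^{\eta Y_i}$ and $G_i=\frac P2(W_i+I/D)$.
>    - Send user $i$ the matrix $G_i$ and fresh independent uniform unit vectors $g,g'$.
>    - Receive the bit $y$ produced by Algorithms 1 and 2.
>    - Set $X_i=\frac{yB}{2c\kappa^2}(gg'^\top+g'g^\top)$ and $\hat A_i=\sum_{m\in\mathbb Z_P}S^{-m}X_iS^m$.
>    - Set $Y_{i+1}=Y_i+\hat A_i$.
> 3. Return $\bar Q=\frac1N\sum_iQ_i$, where $Q_i$ is the language model defined by $G_i$.

### Theoretical Analysis

In running times, we treat matrix exponentials and the sampling of unit vectors as exact operations of polynomial cost.

**Theorem 1.** *Each user sends one bit, which is $\epsilon$-LDP for the entire document whatever the collector sends. Training, and evaluating the next-word probabilities of $\bar Q$, take time polynomial in $N$, $V$ and $M$.*

Thus $\epsilon$ is the total budget for the whole training run. Privacy depends on neither the word frequencies nor the honesty of the collector.

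**Theorem 2.** *Let $N\ge D\ln D$, and put*
$$\mathcal E_K=24\sqrt{K/M}\,\Big(1+2(N_0/N)^{1/4}\Big).$$
*The following hold for every $K\ge1$.*

*(a) Online perplexity. For every corpus fixed in advance,*
$$\mathbb E\,\frac1N\sum_i\ell(Q_i,d_i)\le\mathrm{OPT}_K+\mathcal E_K.$$

*(b) Training perplexity. For every such corpus,*
$$\mathbb E\,\frac1N\sum_i\ell(\bar Q,d_i)\le\mathrm{OPT}_K+\mathcal E_K+\frac{\ln N}M.$$

*(c) Held-out perplexity. If $d_1,\dots,d_N,d$ are i.i.d. from any distribution $\mathcal D$ on $[V]^M$, then*
$$\mathbb E\,\ell(\bar Q,d)\le\mathrm{OPT}_K(\mathcal D)+\mathcal E_K.$$

For $\epsilon\le1$ we have $N_0=O(V^3\log^4(VM)/\epsilon^2)$. Once $N\ge16N_0$, we get $\mathcal E_K\le48\sqrt{K/M}$, so length $O(K/\alpha^2)$ suffices for an excess of $\alpha$ in (a) and (c). The words of a document may be arbitrarily dependent. The competing topics may overlap or be linearly dependent, and their proportions may be dense.

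**Corollary 1 (No privacy).** *Suppose users send their residuals, and the collector uses $\hat A_i=A(r_i)$ and $\eta=1/(64MD)$. For $N\ge D\ln D=\tilde O(V)$, the conclusions of Theorem 2 hold with $\mathcal E_K=41\sqrt{K/M}$.*

FedLDA uses Zipf's law to remove the vocabulary size from its privacy budget. In FedRes, a Zipf tail reduces the number of users. Let $p$ be the law of the word at a uniformly random position of $d\sim\mathcal D$. Let $\mathrm{tail}(R)$ be its mass outside the $R$ most frequent words.

**Corollary 2 (Zipf's law).** *Let documents be i.i.d. from $\mathcal D$, and let $\epsilon,\alpha\in(0,1]$ and $2\le R<V$. There is a polynomial-time, sequentially interactive protocol with one $\epsilon$-LDP bit per user and*
$$O\Big(\frac{R^3\log^4(RM)+R^2\alpha^{-2}\log^3V}{\epsilon^2}\Big)$$
*users whose expected held-out log-perplexity is at most*
$$\mathrm{OPT}_K(\mathcal D)+48\sqrt{K/M}+\alpha+\mathrm{tail}(R)\ln V$$
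*for every $K$. In particular, suppose the $k$-th largest frequency is at most $Ck^{-\gamma}$ for all $k$, for known constants $C$ and $\gamma>1$. Then $\mathrm{poly}(\log(VM),1/\alpha)/\epsilon^2$ users give an excess of at most $48\sqrt{K/M}+2\alpha$.*

## 6 Lower Bounds

Both lower bounds allow arbitrary language models and unlimited computation.

### Impact of the Document Length

**Theorem 3.** *For $2\le K\le V$ and every $M$, there is a distribution $\mathcal D$ on which every language model $Q$ satisfies*
$$\mathbb E\,\ell(Q,d)-\mathrm{OPT}_K(\mathcal D)\ge\max\Big\{\frac{K-1}{2K+4M},\ \ln\frac KM\Big\}.$$

So, given enough users and $2\le K\le V$, the worst-case excess can tend to zero exactly when $K/M$ does. Privacy and polynomial time do not move this threshold.

For $K>M$, the bound is tight up to an additive constant. Split the topics into $M$ groups of size at most $\lceil K/M\rceil$. Within each group, average the topics and add their proportions. Every word probability falls by a factor of at most $\lceil K/M\rceil$. Applying Theorem 2(c) with $M$ topics and $N\ge16N_0$ gives an excess of at most $\ln\lceil K/M\rceil+48$.

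### Impact of the Number of Users

**Theorem 4.** *Let $V$ be even, $M\le V/2$ and $\epsilon\le1$. For every sequentially interactive $\epsilon$-LDP protocol with*
$$N\le\frac{K^2V^2}{1600\,\epsilon^2M},$$
*there is a distribution $\mathcal D$ on which its expected held-out log-perplexity exceeds $\mathrm{OPT}_K(\mathcal D)+0.03$.*

When $M\le V/2$ and $M/K$ exceeds a sufficiently large constant, FedRes reaches an excess of $0.03$ with $\tilde O(K^2V^3/(\epsilon^2M^2))$ users. The two bounds differ by a factor of $\tilde O(V/M)$, so they match up to logarithms when $M=\Theta(V)$.

Now take $M=V/2$ and let $K$ be a small constant multiple of $V$. This shows that a guarantee of $O(\sqrt{K/M})$ for all $K$ and $M$ requires $\Omega(V^3/\epsilon^2)$ users.

## 7 Related Work

Three lines of research are closest to ours.

**Provable Topic Modeling.** Polynomial-time recovery is known under anchor-word assumptions (Arora, Ge, and Moitra 2012), and for LDA with linearly independent topics (Anandkumar et al. 2012). Li et al. (2015) treat arbitrary mixing distributions, with conditionally i.i.d. words. These works recover latent structure, which we do not, and they rely on a generative model. Hazan and Ma (2016) proposed improper learning as a way to remove generative assumptions from unsupervised learning. Their algorithms bound reconstruction error for dictionary learning and spectral autoencoders. We follow their viewpoint, with perplexity as the loss.

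**Online Prediction.** With known topics, predicting one document is the online portfolio problem (Cover 1991; Orseau, Lattimore, and Legg 2017). For unknown low-rank structure, the closest work is that of Hazan, Kale, and Shalev-Shwartz (2012), whose regret bound scales with the Lipschitz constant of the loss. Learning a shared matrix across tasks is an idea from multi-task feature learning (Argyriou, Evgeniou, and Pontil 2008).

Lemma 2 is a form of defensive forecasting (Vovk, Takemura, and Shafer 2005), proved by the minimax argument familiar from calibration (Foster and Vohra 1998). Vovk (2005) and Gopalan et al. (2023) derive loss guarantees from tests of this kind. Algorithm 3 uses matrix multiplicative weights (Tsuda, Rätsch, and Warmuth 2005; Arora and Kale 2007). The new ingredient is Lemma 1, which reduces the comparison with all topic models under logarithmic loss to a single operator norm.

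**Local Differential Privacy.** Our setting comes from Wang, Tong, and Shi (2020). Park et al. (2016) study private topic modeling with a trusted collector. Afzali, Ashtiani, and Sabato (2026) study agnostic LDP learning of univariate densities. Algorithm 2 is a bilinear version of the hemisphere mechanism of Duchi, Jordan, and Wainwright (2018). Corollary 2 uses a standard frequency oracle in the style of Bassily and Smith (2015). Theorem 4 uses the coordinate-flipping method of Acharya et al. (2023). For one topic, its bound has the same form as that of Acharya, Liu, and Sun (2023) for user-level distribution estimation.

## 8 Conclusion

One private bit from each of polynomially many users suffices to learn, in polynomial time, a language model whose expected online or held-out log-perplexity is within $O(\sqrt{K/M})$ of every $K$-topic model. No generative model of the text is needed.

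The result is theoretical: its constants are large, users are visited one at a time, and the output does not list topics. Two gaps remain open. One is between the rates $\sqrt{K/M}$ and $K/M$. The other is the factor $V/M$ in the number of users.

## Supplementary Material

### A. Proof of Lemma 1

**The vectors.** Represent $\mathbb Z_P$ by $\{-L,\dots,L\}$ and define
$$u_k(w,n)=2^{n/2}\min\{\phi_k(w),\,2^{1-n}\}.$$
If $x=\phi_k(w)>0$, summing two geometric series gives
$$\sum_nu_k(w,n)^2\le\sum_{2^n\le2/x}x^22^n+\sum_{2^n>2/x}4\cdot2^{-n}\le4x+4x.$$
If $x=0$, the sum vanishes. Hence $\|u_k\|^2\le8$.

**A surrogate for the logarithm.** Let
$$h(y)=\int_0^1\min\{y,1/t\}\,dt.$$
Then $h(y)=y$ for $0\le y\le1$ and $h(y)=1+\ln y$ for $y\ge1$. In particular, $h(y)\ge1+\ln y$ everywhere. Since $h$ is concave and $h(0)=0$, it is subadditive.

Fix any proportions $\theta$, and put $p=\sum_k\theta_k\phi_k$. Partition $(0,1]$ into $I_m=(2^{-m-1},2^{-m}]$ for $0\le m<L$ and $I_L=(0,2^{-L}]$. Let $a_{km}$ be the length of $I_m\cap(0,\theta_k]$. For $0\le l\le L$, define
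$$f(w,l)=\sum_{k=1}^K\sum_{m=0}^La_{km}\min\{\phi_k(w),\,2^{m+1-l}\}.$$
Since $\sum_ma_{km}=\theta_k$,
$$f(w,l)\le p(w).\tag{1}$$

Let $z\in Z$ and $l=l(z)$. If $m<L$ and $t\in I_m$, then $z/t\le2^{m+1-l}$. If $m=L$, the minimum in $f$ equals $\phi_k(w)$. Therefore
$$f(w,l(z))\ge\sum_k\int_0^{\theta_k}\min\{\phi_k(w),z/t\}\,dt=z\sum_kh\Big(\frac{\theta_k\phi_k(w)}z\Big)\ge z\Big(1+\ln\frac{p(w)}z\Big).\tag{2}$$

**Linearizing the regret.** Put $v=\sum_{k,m}a_{km}2^{m/2}S^mu_k$. For $0\le l,m\le L$, the difference $l-m$ lies in $\{-L,\dots,L\}$. It follows that $v(w,l)=2^{l/2}f(w,l)$ for $0\le l\le L$, and so
$$\langle v,\psi(w,z)\rangle=f(w,l(z))/z.$$
For any forecast $\pi$, inequalities (1) and (2) give
$$\langle v,\Delta_\pi(w)\rangle\ge1+\ln p(w)-\mathbb E_{\pi_w}\ln z-\sum_{w'}p(w')\ge\ln\frac{p(w)}{q_\pi(w)}-\frac1M.$$
The last step uses Jensen's inequality and $\mathbb E_{\pi_w}z\le(1+1/M)q_\pi(w)$. Summing over the document,
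$$\sum_j\ln p(w_j)-\ln Q(d)\le1+\langle v,r\rangle.$$

**Removing $\theta$.** Since $a_{km}\le2^{-m}$, we have $\sum_{k,m}a_{km}^22^m\le\sum_{k,m}a_{km}=1$. By Cauchy–Schwarz,
$$\langle v,r\rangle^2\le\sum_k\sum_{m=0}^L\langle S^mu_k,r\rangle^2\le\sum_ku_k^\top A(r)u_k.$$
Choose $\theta$ optimally for $d$ and divide the regret bound by $M$. ∎

### B. Proof of Lemma 2

Write $\|x\|_G^2=x^\top Gx$. From $2^{-l(z)}<2z$ we get $\|\psi(w,z)\|_G^2\le2\sigma_w/z$. For any forecast, the triangle, Jensen and Cauchy–Schwarz inequalities give
$$\Big\|\sum_w\mathbb E_{\pi_w}[z\psi(w,z)]\Big\|_G\le\sum_w\sqrt{2\sigma_w\mathbb E_{\pi_w}z}\le\sqrt{2(1+1/M)}\le2.$$
Thus $\|\Delta_\pi(w)\|_G^2\le4\sigma_w\mathbb E_{\pi_w}[1/z]+8$, and
$$\|r+\Delta_\pi(w)\|_G^2-\|r\|_G^2\le U(w,\pi)+8.\tag{3}$$

Suppose that $\|r\|_G^2\le32M$. We claim that the linear program has value at most $20$. Forecasts form a polytope and $U$ is linear in $\pi$. By the minimax theorem, it suffices to find, for each distribution $p$ on $[V]$, a forecast with $\sum_wp_wU(w,\pi)\le20$.

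Let $\pi_w$ be the point mass at the least $z_w\in Z$ with $z_w\ge p_w$. Then $0\le z_w-p_w\le2^{-L}\le1/(VM)$, so $\pi$ is a forecast. Since $z_w\ge 2^{-L}$ and $\sum_w\sqrt{\sigma_w}\le\sqrt V$,
$$\Big\|\sum_wp_w\Delta_\pi(w)\Big\|_G=\Big\|\sum_w(p_w-z_w)\psi(w,z_w)\Big\|_G\le\sum_w\sqrt{2\sigma_w2^{-L}}\le\sqrt{2/M}.$$
Consequently,
$$\sum_wp_wU(w,\pi)\le2\sqrt{32M}\sqrt{2/M}+4\sum_w\sigma_w\frac{p_w}{z_w}\le16+4.$$

By (3), a solution with additive error $4$ increases $\|r\|_G^2$ by at most $32$, whichever word occurs. Induction gives $\|r\|_G^2\le32j$ after $j\le M$ words. ∎

### C. Proof of Theorem 1

For every input, each value of $y$ has probability between $(1-c)/2$ and $(1+c)/2$. The ratio of these numbers is $e^\epsilon$, and the user sends nothing else.

Each training step requires $M$ linear programs of polynomial size and polynomially many operations on $D\times D$ matrices. The probability of a prefix under $\bar Q$ is the average of its probabilities under the $Q_i$, which Algorithm 1 computes. Next-word probabilities are ratios of prefix probabilities. ∎

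### D. Proofs of Theorem 2 and Corollary 1

**Residual bounds.** Every $\hat A_i$ is symmetric and commutes with $S$. So $W_i$ commutes with $S$, and $G_i$ is admissible. Lemma 2 gives
$$\frac P2\,r_i^\top W_ir_i+\frac{\|r_i\|^2}{2V}\le32M.$$
Both terms are nonnegative. Hence
$$\operatorname{tr}(W_iA(r_i))=P\,r_i^\top W_ir_i\le64M,\qquad\|r_i\|^2\le B.\tag{4}$$
In particular, the minimum in Algorithm 2 equals $\|r_i\|^2/B$.

**The estimator.** Fix the corpus and condition on all steps before $i$. This fixes $W_i$ and $r_i$. For $r\ne0$, rotational symmetry gives $\mathbb E[\operatorname{sgn}(g^\top r)g]=\kappa r/\|r\|$. Since $g$ and $g'$ are independent,
$$\mathbb EX_i=r_ir_i^\top,\qquad\mathbb E\hat A_i=A(r_i).$$
These identities also hold when $r_i=0$.

A standard Gaussian vector is $g$ times an independent radius of mean at most $\sqrt D$. Hence $\kappa\ge\sqrt{2/(\pi D)}$, and $\beta:=B/(c\kappa^2)\le2BD/c$. For every $x\in\mathbb R^D$,
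$$\|X_ix\|^2\le\frac{\beta^2}2\big((g^\top x)^2+(g'^\top x)^2\big),\qquad\|\hat A_ix\|^2\le P\sum_m\|X_iS^mx\|^2.$$
We have $\mathbb Egg^\top=I/D$ and $P\beta\le128MD^2/c=s\sqrt D$. Therefore
$$\|\hat A_i\|_{\mathrm{op}}\le s\sqrt D,\qquad\mathbb E\hat A_i^2\preceq s^2I.\tag{5}$$
As $N\ge D\ln D$, it follows that $\eta\|\hat A_i\|_{\mathrm{op}}\le1$.

**Matrix multiplicative weights.** The Golden–Thompson inequality states that $\operatorname{tr}e^{E+F}\le\operatorname{tr}(e^Ee^F)$ for symmetric $E,F$. Together with $e^x\le1+x+x^2$ on $[-1,1]$, it gives
$$\ln\operatorname{tr}e^{\eta Y_{i+1}}-\ln\operatorname{tr}e^{\eta Y_i}\le\eta\operatorname{tr}(W_i\hat A_i)+\eta^2\operatorname{tr}(W_i\hat A_i^2).$$
For a unit vector $u$, we have $\eta u^\top Y_{N+1}u\le\ln\operatorname{tr}e^{\eta Y_{N+1}}$. Summing over $i$ yields
$$\sum_iu^\top\hat A_iu\le\frac{\ln D}\eta+\sum_i\operatorname{tr}(W_i\hat A_i)+\eta\sum_i\operatorname{tr}(W_i\hat A_i^2).\tag{6}$$
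Take expectations and apply (4) and (5). For each fixed unit vector $u$,
$$\frac1N\sum_i\mathbb E\,u^\top A(r_i)u\le64M+2s\sqrt{\frac{\ln D}N}=64M\Big(1+4\sqrt{N_0/N}\Big).\tag{7}$$

**Part (a).** Apply Lemma 1 to an optimal $\phi$ for the corpus. Its vectors $u_k$ are deterministic. By Jensen's inequality and (7), the expected excess is at most
$$\frac1M+\sqrt{\frac{512K}M}\Big(1+4\sqrt{N_0/N}\Big)^{1/2}.$$
This is at most $\mathcal E_K$, because $1/M\le\sqrt{K/M}$ and $1+\sqrt{512}<24$.

**Part (b).** Combine (a) with $\bar Q(d_i)\ge Q_i(d_i)/N$.

**Part (c).** The model $Q_i$ is independent of $d_i$, so $\mathbb E\ell(Q_i,d_i)=\mathbb E\ell(Q_i,d)$. By convexity, $\ell(\bar Q,d)\le\frac1N\sum_i\ell(Q_i,d)$. Average (a) over the corpus and use $\mathbb E\,\mathrm{OPT}_K\le\mathrm{OPT}_K(\mathcal D)$.

**Corollary 1.** Inequality (4) still holds, and it gives $0\preceq A(r_i)\preceq PB\,I=I/\eta$. Thus (6) applies, and $\eta A(r_i)^2\preceq A(r_i)$. The right side of (7) can therefore be replaced by
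$$128M+64MD(\ln D)/N\le192M.$$
The rest of the proof is unchanged, and $1+\sqrt{8\cdot192}<41$. ∎

### E. Proof of Corollary 2

First use $n=\lceil8R^2\ln(2V)\ln^2V/(c^2\alpha^2)\rceil$ users to estimate $p$. Each receives a uniform vector $b\in\{-1,1\}^V$ and picks the word $w$ at a uniform position of the document. The user returns a bit $y\in\{-1,1\}$ with mean $c\,b_w$, which is $\epsilon$-LDP.

Let $\hat p$ be the average of the vectors $yb/c$. These are i.i.d. with mean $p$ and coordinates in $[-1/c,1/c]$. Hoeffding's lemma and the maximal inequality for sub-Gaussian variables give
$$\mathbb E\|\hat p-p\|_\infty\le c^{-1}\sqrt{2\ln(2V)/n}.$$
Keep the $R$ words with the largest estimates. The discarded mass is at most $\mathrm{tail}(R)+2R\|\hat p-p\|_\infty$. Its expectation is at most $\mathrm{tail}(R)+\alpha/\ln V$.

Next, merge all discarded words into one symbol. Run FedRes on this vocabulary of size $R+1$ with $\lceil16N_0\rceil$ fresh users, where $N_0$ is computed for that vocabulary. Merging words cannot increase $\mathrm{OPT}_K(\mathcal D)$. Conditionally on the first stage, Theorem 2(c) bounds the excess on merged documents by $48\sqrt{K/M}$.

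The final model splits the probability of the merged symbol equally among the discarded words. Each occurrence of such a word costs at most $\ln V$ more, which proves the first claim.

Under the Zipf bound, $\mathrm{tail}(R)\le CR^{1-\gamma}/(\gamma-1)$. So some $R=O((\ln V/\alpha)^{1/(\gamma-1)})$ gives $\mathrm{tail}(R)\ln V\le\alpha$. If this $R$ is at least $V$, apply Theorem 2 directly. ∎

### F. Proof of Theorem 3

Let $\mathcal D$ be uniform on $[K]^M$. Every language model has expected log-perplexity at least $\ln K$. Let $\phi_k$ be the point mass at word $k$. Then $\ell(\phi,d)$ is the entropy of the empirical word distribution of $d$. This is at most $\ln M$, which gives the bound $\ln(K/M)$.

For the other bound, let $n_w$ be the count of word $w$, and put $\mu=M/K$. By Taylor's theorem,
$$\ln K-\ell(\phi,d)=\frac1M\sum_{w\le K}\Big(n_w\ln\frac{n_w}\mu-n_w+\mu\Big)\ge\frac1M\sum_{w\le K}\frac{(n_w-\mu)^2}{2(n_w+\mu)}.$$
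Each $n_w$ is binomial, with variance $\tau=\mu(1-1/K)$ and third central moment $\tau(1-2/K)\le\tau$. Cauchy–Schwarz gives
$$\mathbb E\frac{(n_w-\mu)^2}{n_w+\mu}\ge\frac{\tau^2}{\mathbb E[(n_w-\mu)^2(n_w+\mu)]}\ge\frac\tau{1+2\mu}.$$
The expected excess is therefore at least
$$\frac{K\tau}{2M(1+2\mu)}=\frac{K-1}{2K+4M}.\qquad∎$$

### G. Proof of Theorem 4

Write $V=2n$ and identify words with pairs $(a,b)\in[n]\times\{-1,1\}$. Draw $\xi\in\{-1,1\}^{K\times n}$ uniformly, and set
$$\phi_k(a,b)=\frac{1+b\,\xi_{ka}/2}{2n}.$$
A document from $\mathcal D_\xi$ picks a uniform topic $k$ and then $M$ i.i.d. words from $\phi_k$. Let $\Pi$ be the transcript, including the collector's randomness, and let $\mathbb P_\xi$ be its law given $\xi$. Entropy and information are in nats.

**The transcript carries little information.** Let $\xi^e$ be $\xi$ with coordinate $e=(k,a)$ flipped. Independence of the coordinates and convexity of relative entropy give
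$$I(\xi;\Pi)\le\sum_eI(\xi_e;\Pi\mid\xi_{-e})\le\mathbb E_\xi\sum_e\mathrm{KL}(\mathbb P_\xi\,\|\,\mathbb P_{\xi^e}).$$
Expand each divergence by the chain rule over users. In all of them, the history is distributed according to $\mathbb P_\xi$.

Fix a history, and hence the next randomizer. Let $\nu$ be its output law on some fixed document. On document $d$, its output has a density $f_y(d)\in[e^{-\epsilon},e^\epsilon]$ with respect to $\nu$. Bounding KL by $\chi^2$, this user contributes at most
$$e^\epsilon\int\sum_e\big(\mathbb E_{\mathcal D_{\xi^e}}f_y-\mathbb E_{\mathcal D_\xi}f_y\big)^2\,d\nu(y).\tag{8}$$

Fix $k$. Flipping $\xi_{ka}$ multiplies $\phi_k$ by $1+\delta_a$, where $\delta_a$ is supported on the two words $(a,\pm1)$. Under $\phi_k$, the function $\delta_a$ has mean zero and second moment $4/(3n)$.

Put $\Lambda_a(d)=\prod_j(1+\delta_a(w_j))-1$. The $\delta_a$ have mean zero and disjoint supports, so the $\Lambda_a$ are centered and orthogonal under $\phi_k^{\otimes M}$. Since $M\le n$,
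$$\mathbb E\Lambda_a^2=\Big(1+\frac4{3n}\Big)^M-1\le(e^{4/3}-1)\frac Mn\le\frac{3M}n.$$

The difference in (8) for $e=(k,a)$ equals $K^{-1}\mathbb E_{\phi_k^{\otimes M}}[(f_y-1)\Lambda_a]$. Apply Bessel's inequality over $a$, and then sum over $k$. This bounds (8) by
$$\frac{3Me^\epsilon(e^\epsilon-1)^2}{Kn}\le\frac{25\epsilon^2M}{Kn}.$$
The assumption on $N$ now gives
$$I(\xi;\Pi)\le Kn/16.\tag{9}$$

**Little information forces high perplexity.** Let $d$ be a fresh document with topic $k$, and let $Q$ be the output. Then
$$M\,\mathbb E\ell(Q,d)\ge H(d\mid\Pi,k),\qquad M\,\mathbb E\,\mathrm{OPT}_K(\mathcal D_\xi)\le H(d\mid\xi,k).$$
So $M$ times the expected excess is at least $I(d;\xi\mid k)-I(d;\Pi\mid k)$.

The first coordinates of the words of $d$ are independent of $(\xi,\Pi,k)$. Let $T\subseteq[n]$ be the set of their values. Since $M\le n$,
$$\mathbb E|T|\ge n(1-e^{-M/n})\ge M/2.$$
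The first word with a given value $a\in T$ reveals $\xi_{ka}$ through an independent binary symmetric channel with error $1/4$. On a uniform input, this channel carries more than $0.13$ nats. Hence
$$I(d;\xi\mid k)\ge0.13\,\mathbb E|T|.$$

Given $k$ and the first coordinates, $d$ depends on $\Pi$ only through $\xi_{k,T}=(\xi_{ka})_{a\in T}$. Given its size, $T$ is a uniform subset of $[n]$. Han's inequality (Cover and Thomas 2006, Section 17.6) states that the average joint entropy of $t$ out of $n$ variables is at least $t/n$ times the joint entropy of all $n$. Apply it to the row $\xi_k$, conditionally on $\Pi$. With data processing and independence of the rows, we get
$$I(d;\Pi\mid k)\le\frac{\mathbb E|T|}n\cdot\frac1K\sum_{k=1}^KI(\xi_k;\Pi)\le\frac{\mathbb E|T|}{Kn}\,I(\xi;\Pi).$$

By (9), the excess averaged over $\xi$ is at least $\frac12(0.13-\frac1{16})>0.03$. Some $\xi$ attains at least this average. ∎
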